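\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Safe Stochastic Optimization at the Unconstrained Rates via Bias-corrected Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In safe optimization, the objective and the constraints are known only through noisy measurements, and every point at which a measurement is taken must be feasible. With first-order feedback, the best sample complexities known to us are $\tO(\eps^{-4})$ for convex problems and $\tO(\eps^{-6})$ for nonconvex problems, both for a single smooth constraint. They exceed the unconstrained rates by a factor $\eps^{-2}$. We remove this gap. The main tool is a Hessian-corrected momentum from minimax optimization, applied to the Lagrangian, whose mixed Hessian block is already part of first-order feedback. For any number of constraints, and for noise with only a finite variance, we obtain safe methods with complexity $\tO(\eps^{-2})$ for convex Lipschitz problems, $\tO(\eps^{-4})$ for smooth nonconvex problems, and $\tO(\delta^{-1}\eps^{-3})$ for nonsmooth nonconvex problems. With noisy Hessian-vector products, the smooth rate improves to $\tO(\eps^{-3})$. Up to logarithms, all four rates match lower bounds that hold without any safety requirement.
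\end{abstract}

\begin{IEEEkeywords}
Safe learning, stochastic constraints, bias-corrected momentum, Hessian-vector product, sample complexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} number of noisy measurements needed to minimize a single risk function $f_0(x)$ is well understood. When $x$ parametrizes the controller of a vehicle or a robot, the design must also respect limits that are themselves observed only through experiments. This leads to
\begin{equation}\label{problem}
\min_{x\in\cS} f_0(x),\quad \cS=\{x\in\cX: f_j(x)\le 0,\ j=1,\dots,n\}.
\end{equation}
Here $\cX\subseteq\R^d$ is a known convex set and $f_0,\dots,f_n$ are unknown. A point $x_0\in\cS$ is given. An algorithm is \emph{safe} if, with high probability, all its iterates and \emph{all its query points} lie in $\cS$. A physical experiment cannot be repeated at a second point with the same noise, so each random sample is available at one point only.

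\subsection{Related works}
Gaussian-process methods \cite{sui} are safe, but scale poorly with the dimension. Gradient-based safe methods for unknown polytopes were given in \cite{ukk,fereydounian}. For general smooth constraints and first-order feedback, the log-barrier method LB-SGD \cite{lbsgd} needs $\tO(\eps^{-6})$ samples for convex problems and $\tO(\eps^{-7})$ samples for nonconvex ones. For one smooth constraint, the primal-dual method SafePD \cite{safepd} improves these bounds to $\tO(\eps^{-4})$ and $\tO(\eps^{-6})$, and reaches $\tO(\eps^{-2})$ if the objective is strongly convex. Both analyses assume sub-Gaussian noise. To the best of our knowledge, they are the strongest guarantees available for \eqref{problem}.

If infeasible queries are permitted, convex problems can be solved with $\mathcal{O}(\eps^{-2})$ samples \cite{lanzhou}. The level-set method of \cite{lin} keeps its outer iterates feasible, but not the queries of its inner solver. For nonsmooth nonconvex constraints and an exact oracle, the work \cite{grimmer} finds Goldstein-type stationary points with $\tO(\delta^{-1}\eps^{-3})$ queries. Without constraints, the optimal stochastic rates are $\eps^{-2}$ for convex problems \cite{ny}, $\eps^{-4}$ for smooth problems \cite{arj23}, $\delta^{-1}\eps^{-3}$ for nonsmooth problems \cite{cmo}, and $\eps^{-3}$ with Hessian-vector products \cite{arj20}. The comparison raises a question:

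\textbf{Q1:} \emph{Does the requirement that every query be feasible worsen the rate of stochastic optimization?}

We show that it does not, up to logarithms. Our starting point is the minimax method of Cai, Alghunaim and Sayed \cite{cai}. Building on \cite{tran}, they correct the momentum of each player by Hessian-vector products, including the \emph{mixed} block that accounts for the motion of the other player. Their recursion uses each sample at a single point. For the Lagrangian of \eqref{problem}, the dual momentum estimates the constraint values, and the mixed block consists of the constraint gradients. The correction therefore monitors safety with no extra measurements. Linearized tracking of function values has also been used in compositional optimization \cite{rusz,scsc}, where safety is not at issue.

Three obstacles remain. First, \emph{fast iterates}: the correction is accurate only along short paths, and the path of stochastic gradient descent is long. We therefore let an online learner steer a slow sequence, as in \cite{anytime,cmo}. Second, \emph{pathwise control}: a bound on the average violation does not give safety. We smooth the improvement function of the method of centers \cite{huard}, evaluate it at the \emph{momentum} instead of the true values, and bound it at all times through the regret on intervals. Third, \emph{heavy tails}: one outlier could corrupt the monitor. We clip its two inputs, following the use of clipping in \cite{cm21,sadiev}.

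\subsection{Contributions}
\begin{table*}[t]
\centering
\caption{Sample complexity of safe methods. The last column holds even if infeasible queries are allowed; see Remark~\ref{rem:lower}.}
\label{tab}
\begin{tabular}{llllcc}
\toprule
\textbf{Algorithm} & \textbf{Problem class} & \textbf{Constraints} & \textbf{Noise} & \textbf{Complexity} & \textbf{Lower bound}\\
\midrule
LB-SGD \cite{lbsgd} & Convex, smooth & Any number & Sub-Gaussian & $\tO(\eps^{-6})$ & \\
SafePD \cite{safepd} & Convex, smooth & One & Sub-Gaussian & $\tO(\eps^{-4})$ & \\
\textbf{SCM-1} (Theorem \ref{thm1}) & Convex, Lipschitz & Any number & Finite variance & $\tO(\eps^{-2})$ & $\Omega(\eps^{-2})$\\
\midrule
LB-SGD \cite{lbsgd} & Nonconvex, smooth & Any number & Sub-Gaussian & $\tO(\eps^{-7})$ & \\
SafePD \cite{safepd} & Nonconvex, smooth & One & Sub-Gaussian & $\tO(\eps^{-6})$ & \\
\textbf{SCM-1} (Corollary \ref{cor1}) & Nonconvex, smooth & Any number & Finite variance & $\tO(\eps^{-4})$ & $\Omega(\eps^{-4})$\\
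\midrule
\textbf{SCM-1} (Theorem \ref{thm2}) & Nonconvex, Lipschitz & Any number & Finite variance & $\tO(\delta^{-1}\eps^{-3})$ & $\Omega(\delta^{-1}\eps^{-3})$\\
\textbf{SCM-2} (Theorem \ref{thm3}) & Nonconvex, Hessian products & Any number & Finite variance & $\tO(\eps^{-3})$ & $\Omega(\eps^{-3})$\\
\bottomrule
\end{tabular}
\end{table*}

Table~\ref{tab} compares our results with earlier ones.

1) We give a first-order method, \textbf{SCM-1}, that takes one measurement per iteration. It is safe and attains the unconstrained rate for convex, smooth nonconvex, and nonsmooth nonconvex problems. In the first two cases it improves on \cite{safepd} by a factor $\eps^{-2}$ and allows many constraints.

2) We give a normalized second-order method, \textbf{SCM-2}, that is safe and has complexity $\tO(\eps^{-3})$. Under gradient dominance it reaches a global $\eps$-solution with $\tO(\eps^{-2})$ measurements.

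3) The guarantees need only second moments and do not depend on $d$. The nonconvex methods are safe without any constraint qualification.

\emph{Notation and preliminary assumptions:}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for Euclidean projection, and $\cY$ for the probability simplex on $\{0,\dots,n\}$. Let $\clip_c(z)=z\min\{1,c/\|z\|\}$. Let $f^\star=\inf_{\cS}f_0$, and let $\Delta\ge f_0(x_0)-f^\star$ be a known positive number. The failure probability is $\alpha\in(0,1)$. The notation $\tO$ hides polylogarithmic factors in $n$, $1/\alpha$ and the other parameters. Each $f_j$ comes with a Borel map $\nabla f_j$ such that
\begin{equation}\label{ftc}
f_j(x+s)-f_j(x)=\int_0^1\ip{\nabla f_j(x+ts)}{s}\,dt
\end{equation}
for $x,x+s\in\cX$, as in \cite{cmo}. This covers gradients of differentiable Lipschitz functions, bounded subgradients of convex functions, and backpropagation through ReLU networks \cite{bolte}.

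\begin{Assumption}[\textbf{One-point oracle}]\label{a1}
A query at $w\in\cX$ returns scalars $Q_j$ and vectors $g_j$, $j=0,\dots,n$. Conditionally on $w$ and on the past,
\begin{align*}
&\E Q_j=f_j(w), &&\E\max_j|Q_j-f_j(w)|^2\le\sigma^2,\\
&\E g_j=\nabla f_j(w), &&\E\max_j\|g_j\|^2\le G^2.
\end{align*}
\end{Assumption}
In particular, every $f_j$ is $G$-Lipschitz. For sub-Gaussian noise, the maxima over $j$ cost only a factor $\mathcal{O}(\log(n+2))$ in $\sigma^2$ and $G^2$.

\section{Algorithm Development}
\subsection{Bias-corrected momentum for the Lagrangian}
Consider the function
\begin{equation}\label{lagr}
J(x,y)=\sum_{j=0}^n y_jf_j(x),\qquad y\in\cY .
\end{equation}
Its gradient in $y$ is the vector of values $f_j(x)$. Its block $\nabla^2_{yy}J$ vanishes, and the rows of $\nabla^2_{yx}J$ are the gradients $\nabla f_j(x)$. With $s_i=x_i-x_{i-1}$, the dual recursion of \cite{cai} thus becomes
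\begin{equation}\label{plain}
u_{j,i}=(1-\beta)\big[u_{j,i-1}+\ip{g_{j,i}}{s_i}\big]+\beta Q_{j,i},
\end{equation}
which uses only the data of Assumption~\ref{a1}.

An informal calculation shows the gain. Suppose that $\|s_i\|\le\mu$. Without the inner product, the error of \eqref{plain} is of order $G\mu/\beta+\sigma\sqrt\beta$. With it, the lag is replaced by a martingale, and the error is of order $G\mu/\sqrt\beta+\sigma\sqrt\beta$. Keeping the error below $\eps$ along a path of unit length then takes about $\eps^{-2}$ measurements instead of $\eps^{-3}$.

We use a clipped form of \eqref{plain}. The query point $w_i$ is drawn uniformly from the segment $[x_{i-1},x_i]$, as in \cite{arj20,cmo}. By \eqref{ftc}, the correction is then unbiased before clipping, even for nonsmooth functions. Given a length $R$, a block size $B$, a number of blocks $K$ and a logarithmic factor $\iota$, set $T=KB$ and
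\begin{equation}\label{params}
\begin{aligned}
&\bar\sigma=\max\{\sigma,GR\},\quad \mu=\frac RB,\quad \beta=\frac{G\mu}{\bar\sigma},\quad \eta=\frac{R}{G\sqrt B},\\
&\tau=\frac{GR}{\sqrt B},\quad \kappa=\iota\tau,\quad \omega=\frac{\iota\bar\sigma}{\sqrt B},\quad \theta=250\,\omega .
\end{aligned}
\end{equation}
With $g^c_{j,i}=\clip_{G\sqrt B}(g_{j,i})$, the update is
\begin{equation}\label{uupdate}
\begin{aligned}
r_{j,i}&=\clip_{\bar\sigma\sqrt B}(Q_{j,i}-u_{j,i-1}),\\
u_{j,i}&=u_{j,i-1}+\ip{g^c_{j,i}}{s_i}+\beta r_{j,i}.
\end{aligned}
\end{equation}
If a sample $h_{j,i}$ of $\nabla^2f_j(w_i)s_i$ is available, the gradients are tracked in the same way:
\begin{equation}\label{mupdate}
\begin{aligned}
m_{j,i}={}&m_{j,i-1}+\clip_{G/\sqrt B}(h_{j,i})\\
&+\tfrac1B\clip_{G\sqrt B}(g_{j,i}-m_{j,i-1}).
\end{aligned}
\end{equation}

Each momentum is initialized by a median of means \cite{ny,hsu}. We form $\lceil8\iota\rceil$ averages of $4B$ samples at $x_0$. Around each average, we take the smallest ball that contains more than half of them. We keep the average whose ball has the least radius.

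\subsection{Safe corrected momentum methods}
Algorithm~\ref{alg} has two options. \textbf{SCM-1} maintains a level $\ell_i$, which is the best estimated objective value among the points whose estimated safety margin exceeds $\theta$. Define
\begin{equation}\label{adef}
\begin{aligned}
a_i&=(u_{0,i}-\ell_i,\ u_{1,i}+\theta,\ \dots,\ u_{n,i}+\theta),\\
\Phi(a)&=\tau\ln\textstyle\sum_{j=0}^n \exp(a^{(j)}/\tau),
\end{aligned}
\end{equation}
where $a^{(j)}$ is the $j$th entry of $a$. The dual variable is the entropy-regularized best response $y_i=\nabla\Phi(a_{i-1})\in\cY$. The primal step is $s_i(v_i)$, where $v_i$ is produced by online gradient descent on a set $\cV$. There are two modes:
\begin{itemize}
\item \emph{Convex mode:} $\cX$ is compact with diameter at most $R$, $\cV=\cX$, and $s_i(v)=(v-x_{i-1})/B$.
\item \emph{Nonconvex mode:} $\cX=\R^d$, $\cV=\{v:\|v\|\le R\}$, and $s_i(v)=v/B$.
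\end{itemize}
In both modes $x_i\in\cX$ and $\|s_i\|\le\mu$. At the end of block $I_k=\{(k-1)B+1,\dots,kB\}$, the method computes
\begin{equation}\label{gamma}
\gamma_k=\max_{v\in\cV}\ -\sum_{i\in I_k}\ip{p_i}{s_i(v)},\qquad p_i=\sum_jy_{j,i}\,g^c_{j,i}.
\end{equation}

\textbf{SCM-2} takes a normalized step along a direction that decreases the objective and all nearly active constraints. This is Zoutendijk's rule \cite{zout}, applied to the corrected momenta.

\begin{algorithm}[t]
\caption{\textbf{S}afe \textbf{C}orrected \textbf{M}omentum}
\label{alg}
\begin{algorithmic}[1]
\footnotesize
\STATE Initialize $u_{j,0}$. For \textbf{SCM-1}, set $\ell_0=u_{0,0}$, $\hat x=x_0$, and pick $v_1\in\cV$. For \textbf{SCM-2}, initialize $m_{j,0}$.
\FOR{$i=1,\dots,T$}
\STATE \underline{\textbf{SCM-1}:} set $y_i=\nabla\Phi(a_{i-1})$ and $s_i=s_i(v_i)$.
\STATE \underline{\textbf{SCM-2}:} let $\mathcal A_i=\{0\}\cup\{j\ge1:u_{j,i-1}\ge-\theta\}$. Choose $y_i\in\cY$, supported on $\mathcal A_i$, to minimize the norm of $z_i=\sum_jy_{j,i}m_{j,i-1}$. If $\|z_i\|\le\eps/2$, return $(x_{i-1},y_i)$. Otherwise set $s_i=-\mu z_i/\|z_i\|$.
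\STATE Set $x_i=x_{i-1}+s_i$. Query at a uniform point $w_i\in[x_{i-1},x_i]$.
\STATE Update $u_{j,i}$ by \eqref{uupdate}. For \textbf{SCM-2}, also update $m_{j,i}$ by \eqref{mupdate}.
\IF{\textbf{SCM-1}}
\STATE Set $v_{i+1}=\Pi_{\cV}(v_i-\eta p_i)$.
\STATE If $u_{0,i}<\ell_{i-1}$ and $u_{j,i}<-\theta$ for all $j\ge1$, declare a \emph{record} and set $\ell_i=u_{0,i}$, $\hat x=x_i$. Otherwise set $\ell_i=\ell_{i-1}$.
\STATE If $i=kB$ and $\gamma_k\le128\kappa$, leave the loop.
\ENDIF
\ENDFOR
\STATE \textbf{SCM-1} returns $\hat x$ in convex mode. In nonconvex mode it returns $\big(x_{(k-1)B},\frac1B\sum_{i\in I_k}y_i\big)$, where $I_k$ is the last block executed.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Assumptions}
Assumption~\ref{a1} is always in force. The following conditions are used only where they are named.

\begin{Assumption}[\textbf{Convexity}]\label{a2}
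The set $\cX$ is compact with diameter at most $R$. Each $f_j$ is convex with subgradient $\nabla f_j$, and $f_j(x_0)\le-\Delta$ for $j\ge1$.
\end{Assumption}
The last inequality is a normalization of strict feasibility. If $f_j(x_0)\le-b<0$, multiply the constraints by $\Delta/b$. This increases $G$ and $\sigma$ by a factor of at most $\max\{1,\Delta/b\}$.

\begin{Assumption}[\textbf{Hessian-vector products}]\label{a3}
We have $\cX=\R^d$, and each $f_j$ is twice continuously differentiable. A query at $w$ with a direction $s$ also returns vectors $h_j$ with conditional moments $\E h_j=\nabla^2f_j(w)s$ and $\E\|h_j\|^2\le L^2\|s\|^2$.
\end{Assumption}

\subsection{Convergence Metrics}
For convex problems we seek $x\in\cS$ with $f_0(x)-f^\star\le\eps$. For nonconvex problems, let
\[
\partial_\delta f_j(x)=\operatorname{conv}\{\nabla f_j(x'):\|x'-x\|\le\delta\}.
\]
This set lies in the Goldstein subdifferential whenever $\nabla f_j$ is a Clarke subgradient. Following \cite{grimmer}, we call $(x,y)\in\cS\times\cY$ a \emph{$(\delta,\eps,\nu)$-Fritz John (FJ) pair} if
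\begin{equation}\label{fj}
\operatorname{dist}\Big(0,\sum_{j=0}^ny_j\partial_\delta f_j(x)\Big)\le\eps,\quad \sum_{j=1}^ny_j|f_j(x)|\le\nu .
\end{equation}

The work \cite{lbsgd} states its results for Karush--Kuhn--Tucker (KKT) points under an extended Mangasarian--Fromovitz condition. That condition provides $\rho>0$ and $\zeta\in(0,G]$ such that every $x\in\cS$ has a unit vector $\xi$ with $\ip{\nabla f_j(x)}{\xi}\ge\zeta$ for all $j\ge1$ satisfying $f_j(x)\ge-\rho$. Under it, FJ pairs are KKT points. To see this, take a $(0,\eps,\nu)$-FJ pair with $\eps\le\zeta/2$ and $\nu\le\rho\zeta/(8G)$. The constraints with $f_j(x)<-\rho$ have total weight $t\le\nu/\rho$. Taking the inner product with $\xi$ gives
\[
\eps\ge\zeta(1-y_0-t)-G(y_0+t),
\]
so $y_0\ge\zeta/(8G)$. The multipliers $y_j/y_0$ then have stationarity error at most $8G\eps/\zeta$ and complementarity error at most $8G\nu/\zeta$.

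\subsection{Main Results}
In each theorem, $\iota$ is chosen so that
\begin{equation}\label{iota}
\iota\ge\max\{3,\ \ln(16(n+1)T^2/\alpha)\}.
\end{equation}
Since $T$ grows only quadratically with $\iota$, a logarithmic value suffices. The total number of queries is at most $T+4B\lceil8\iota\rceil$.

\begin{Theorem}[\textbf{SCM-1, convex problems}]\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $0<\eps\le\min\{\Delta,GR\}$. Run \textbf{SCM-1} in convex mode with
\[
B=\lceil(1000\,\iota\bar\sigma/\eps)^2\rceil,\qquad K=\lceil3\ln(10\Delta/\eps)\rceil .
\]
With probability at least $1-\alpha$, all iterates and queries lie in $\cS$, and $f_0(\hat x)-f^\star\le\eps$. The number of queries is
\[
\tO\big((G^2R^2+\sigma^2)\,\eps^{-2}\big).
\]
\end{Theorem}

\begin{Theorem}[\textbf{SCM-1, nonconvex problems}]\label{thm2}
Let Assumption \ref{a1} hold with $\cX=\R^d$, and let $f_j(x_0)\le-b<0$ for $j\ge1$. Let $\delta>0$ and $0<\eps\le G$ satisfy $\eps\max\{\sigma/G,\delta\}\le\min\{b,\Delta\}$. Run \textbf{SCM-1} in nonconvex mode with
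\[
R=\delta,\quad B=\lceil(300\,\iota G/\eps)^2\rceil,\quad K=\lceil6\Delta/(\delta\eps)\rceil .
\]
With probability at least $1-\alpha$, all iterates and queries lie in $\cS$, and the output is a $(\delta,\eps,\nu)$-FJ pair with $\nu=\sigma\eps/G+2G\delta$. The number of queries is
\[
\tO\big(\Delta G^2\delta^{-1}\eps^{-3}\big).
\]
\end{Theorem}

\begin{Corollary}\label{cor1}
In Theorem \ref{thm2}, suppose that every $\nabla f_j$ is $L$-Lipschitz, and take $\delta=\eps/L$. Then the output is a $(0,2\eps,\nu)$-FJ pair with $\nu=(\sigma/G+2G/L)\eps$, and the number of queries is $\tO(\Delta LG^2\eps^{-4})$.
\end{Corollary}
The corollary holds because each element of $\partial_\delta f_j(x)$ is within $L\delta$ of $\nabla f_j(x)$. Correcting the gradient momenta as well saves a further factor $\eps^{-1}$.

\begin{Theorem}[\textbf{SCM-2 convergence}]\label{thm3}
Let Assumptions \ref{a1} and \ref{a3} hold, let $x_0\in\cS$, and let $0<\eps\le G$. Run \textbf{SCM-2} with
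\[
R=\frac GL,\quad B=\lceil(300\,\iota G/\eps)^2\rceil,\quad K=\Big\lceil\frac{4\Delta}{R\eps}\Big\rceil+1 .
\]
With probability at least $1-\alpha$, all iterates and queries lie in $\cS$, and the method returns a $(0,\eps,\eps\bar\sigma/G)$-FJ pair. The number of queries is
\[
\tO\big(\Delta LG\,\eps^{-3}+G^2\eps^{-2}\big).
\]
\end{Theorem}

\begin{Corollary}\label{cor2}
Let Assumptions \ref{a1} and \ref{a3} hold, with $f_j(x_0)\le-\Delta$ for $j\ge1$. Suppose that, for some $C>0$,
\begin{equation}\label{dom}
J(x,y)-J(x',y)\le C\|\nabla_xJ(x,y)\|
\end{equation}
for all $x,x'\in\cS$ and $y\in\cY$. With probability at least $1-\alpha$, restarted \textbf{SCM-2} is safe and finds $x\in\cS$ with $f_0(x)-f^\star\le\eps$. It uses $\tO(\eps^{-2})$ queries.
\end{Corollary}
Inequalities similar to \eqref{dom} arise in policy optimization, where the known log-barrier guarantee for safe exploration is $\tO(\eps^{-6})$ \cite{ni}. We do not treat the truncation and approximation errors of that setting.

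\begin{Remark}[Optimality]\label{rem:lower}
Unconstrained problems are the case $n=0$ of \eqref{problem}. In high dimension and for small $\eps$, they require $\Omega(G^2R^2\eps^{-2})$ queries in the convex Lipschitz case \cite{ny}, $\Omega(\eps^{-4})$ in the smooth case \cite{arj23}, and $\Omega(\delta^{-1}\eps^{-3})$ in the nonsmooth case \cite{cmo}. With Hessian-vector products, zero-respecting methods require $\Omega(\eps^{-3})$ queries \cite{arj20}. These bounds concern finite-variance noise, as do our theorems.

The term $\sigma^2\eps^{-2}$ of Theorem \ref{thm1} is necessary even for linear functions. Take $\eps\le1/2$, $\cX=[0,2]$, $x_0=0$, $\Delta=2$, $f_0(x)=-x$, and $f_1(x)=2(x-c)$ with $c\in\{1,1+2\eps\}$. Let only $Q_1$ be noisy, with $\mathcal N(0,\sigma^2)$ noise. The two sets $[c-\eps,c]$ of acceptable outputs are disjoint. Each query contributes $8\eps^2/\sigma^2$ to the Kullback--Leibler divergence between the two instances. By Pinsker's inequality, success with probability $3/4$ on both requires at least $\sigma^2/(16\eps^2)$ queries.
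\end{Remark}

\subsection{Proof Outline}
Appendix \ref{appA} shows that all momenta remain accurate throughout the run. Appendix \ref{appB} studies the potential $\Phi_i=\Phi(a_i)$ of \textbf{SCM-1}. Between records, it decreases over every block that fails the stopping test, and it can rise only slightly within a block. This yields safety. Since $\Phi_i\ge0$, repeated decreases must be offset by a falling level, and this yields progress. The main results follow in Appendices \ref{appC}--\ref{appE}.

It matters that $\Phi$ is evaluated at the momentum. In Theorem \ref{thm2}, the tracking error $\omega$ is of order $\eps$, which can far exceed the progress $\delta\eps$ made in one block. Because of the correction, however, this error enters the increments of $\Phi_i$ only with the weight $\beta$. Its total effect over a block is of order $B\beta\omega=\kappa$, which is of order $\delta\eps$.

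\section{Conclusion}
With first- or second-order feedback, safety does not change the exponents of stochastic optimization in the four settings considered. Our methods need upper bounds on the problem constants. We have not optimized numerical constants or logarithms, and we report no simulations. The case in which only function values are measured is not resolved here.

\appendices
\section{Basic Lemmas for the Corrected Momentum}\label{appA}
Let $\E_{i-1}$ denote expectation given everything that precedes the draw of $w_i$. Thus $s_i$, $x_i$ and $y_i$ are fixed under $\E_{i-1}$. Random increments are set to zero after termination, and all claims refer to executed iterations. In each theorem,
\begin{equation}\label{basic}
\sqrt B\ge16\iota,\quad \beta\le\tfrac1B,\quad 2G\mu\le\kappa\le\omega,\quad B\beta\omega=\kappa .
\end{equation}
We also use
\begin{equation}\label{clipbias}
\|z-\clip_c(z)\|=(\|z\|-c)_+\le\|z\|^2/(4c).
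\end{equation}
An adapted sequence of vectors or scalars $Z_i$ is called \emph{$c$-regular} if $\|Z_i\|\le c\sqrt B$ and $\E_{i-1}\|Z_i\|^2\le c^2$.

\begin{Lemma}\label{conc}
Let $Z_i$ be $c$-regular. Each of the following holds with probability at least $1-2e^{-\iota}$.

(a) For fixed weights $\lambda_i\in[0,1]$ with $\sum_i\lambda_i^2\le B'$, where $B'\ge B$,
\[
\Big\|\sum_i\lambda_i(Z_i-\E_{i-1}Z_i)\Big\|\le3\iota c\sqrt{B'}.
\]

(b) For a fixed block $I_k$, $\sum_{i\in I_k}\|Z_i\|^2\le4\iota c^2B$.
\end{Lemma}
\noindent\textbf{Proof:}
We use Bernstein's inequality in Euclidean space, a consequence of \cite[Theorem 3.4]{pinelis}. If martingale differences satisfy $\|X_i\|\le U$ and $\sum_i\E_{i-1}\|X_i\|^2\le V$ almost surely, then
\[
\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Ut/3}\Big).
\]
For (a), take $U=2c\sqrt B$, $V=c^2B'$, and $t=\sqrt{2V\iota}+2U\iota/3\le3\iota c\sqrt{B'}$. For (b), the sequence $\|Z_i\|^2$ is $c^2\sqrt B$-regular and has conditional means at most $c^2$. Apply (a) to it with $B'=B$. \qed

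\begin{Lemma}\label{track}
Let $q$ be a scalar or vector function, let $S>0$, and let $\lambda\in(0,1/B]$. Consider
\[
m_i=m_{i-1}+D_i+\lambda r_i,\quad r_i=\clip_{S\sqrt B}(Y_i-m_{i-1}),
\]
where $D_i$ is $\lambda S$-regular and
\begin{align*}
&\|\E_{i-1}D_i-q(x_i)+q(x_{i-1})\|\le\lambda S/(4\sqrt B),\\
&\|\E_{i-1}Y_i-q(x_{i-1})\|\le S/B,\\
&\E_{i-1}\|Y_i-q(x_{i-1})\|^2\le4S^2 .
\end{align*}
Let $e_i=m_i-q(x_i)$. Outside an event of probability $2Te^{-\iota}$, the bound $\|e_0\|\le\iota S/\sqrt B$ implies $\|e_i\|\le16\iota S/\sqrt B$ for all $i\le T$.
\end{Lemma}
\noindent\textbf{Proof:}
Let $\chi_i$ be the indicator of $\|e_{i-1}\|\le S$. If $\chi_i=1$, then $\E_{i-1}\|Y_i-m_{i-1}\|^2\le9S^2$, and \eqref{clipbias} gives
\begin{equation}\label{rbias}
\|\E_{i-1}r_i+e_{i-1}\|\le\frac{9S}{4\sqrt B}+\frac SB\le\frac{11S}{4\sqrt B}.
\end{equation}
The sequence $Z_i=\chi_i(m_i-m_{i-1})$ is $4\lambda S$-regular. Whenever $\chi_i=1$,
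\[
e_i=(1-\lambda)e_{i-1}+(Z_i-\E_{i-1}Z_i)+b_i,\quad\|b_i\|\le\frac{3\lambda S}{\sqrt B}.
\]
For each $i\le T$, apply Lemma \ref{conc}(a) with the weights $(1-\lambda)^{i-t}$, $t\le i$, and $B'=1/\lambda$. On these events, $\chi_1=\dots=\chi_i=1$ implies
\[
\|e_i\|\le\frac{\iota S}{\sqrt B}+12\iota S\sqrt\lambda+\frac{3S}{\sqrt B}\le\frac{16\iota S}{\sqrt B}\le S .
\]
Hence $\chi_{i+1}=1$, and induction completes the proof. \qed

\begin{Lemma}\label{accuracy}
Outside an event of probability $6(n+1)Te^{-\iota}$, the following hold for all $i$ and $j$:
\begin{align}
|u_{j,i}-f_j(x_i)|&\le16\omega,\label{uacc}\\
\|m_{j,i}-\nabla f_j(x_i)\|&\le16\iota G/\sqrt B\quad\text{(for \textbf{SCM-2})}.\label{macc}
\end{align}
\end{Lemma}
\noindent\textbf{Proof:}
For \eqref{uacc}, use Lemma \ref{track} with $q=f_j$, $S=\bar\sigma$ and $\lambda=\beta$, so that $\lambda S=G\mu$. By \eqref{ftc},
\[
\E_{i-1}\ip{g_{j,i}}{s_i}=f_j(x_i)-f_j(x_{i-1}).
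\]
Together with \eqref{clipbias}, this gives the conditions on $D_i=\ip{g^c_{j,i}}{s_i}$. The conditions on $Y_i=Q_{j,i}$ follow from $|f_j(w_i)-f_j(x_{i-1})|\le G\mu\le\bar\sigma/B$.

For \eqref{macc}, take $q=\nabla f_j$, $S=G$ and $\lambda=1/B$, so that $\lambda S=L\mu$. We have $\E_{i-1}h_{j,i}=\nabla f_j(x_i)-\nabla f_j(x_{i-1})$, and $\nabla f_j$ is $L$-Lipschitz. The conditions on $D_i=\clip_{G/\sqrt B}(h_{j,i})$ and $Y_i=g_{j,i}$ follow as before.

It remains to bound $e_0$. By Chebyshev's inequality, each initial average is within $S/\sqrt B$ of $q(x_0)$ with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, more than half of them are this accurate, except with probability $e^{-\iota}$. The selected ball then has radius at most $2S/\sqrt B$ and contains an accurate average. Thus $\|e_0\|\le3S/\sqrt B\le\iota S/\sqrt B$. A union bound over the at most $2(n+1)$ momenta finishes the proof. \qed

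\section{Basic Lemmas for SCM-1}\label{appB}
We first fix the probabilistic event. Let $u_i$ and $r_i$ collect the entries $u_{j,i}$ and $r_{j,i}$. Let $\chi_i$ now be the indicator of $\max_j|u_{j,i-1}-f_j(x_{i-1})|\le\bar\sigma$. If $\chi_i=1$, then $\E_{i-1}\|r_i\|_\infty^2\le9\bar\sigma^2$ by Assumption \ref{a1}. Consequently:
\begin{enumerate}
\item[(i)] $\chi_i\beta\ip{y_i}{r_i}$ is $3G\mu$-regular;
\item[(ii)] $\chi_i\|u_i-u_{i-1}\|_\infty$ is $4G\mu$-regular;
\item[(iii)] $p_i$ is $G$-regular;
\item[(iv)] in convex mode, $\ip{p_i}{x_0-x_{i-1}}$ is $GR$-regular.
\end{enumerate}
A \emph{piece} is a set of consecutive indices contained in one block. Apply Lemma \ref{conc}(a), with $B'=B$, to the sums of (i), (iii) and (iv) over every piece. Apply Lemma \ref{conc}(b) to (ii) and (iii) on every block. Together with Lemma \ref{accuracy}, the total failure probability is at most $16(n+1)T^2e^{-\iota}\le\alpha$. From now on we work on the event that all these bounds hold. There $\chi_i=1$ for all $i$, since $16\omega\le\bar\sigma$.

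We need two facts about $\Phi$. For $y=\nabla\Phi(a)$, the difference $\Phi(a)-\ip{y}{a}$ is $\tau$ times the entropy of $y$, and so is at most $\tau\ln(n+1)\le\kappa$. The second derivative of $\Phi$ in a direction $z$ is the variance of the entries of $z$ under $y$, divided by $\tau$. Therefore
\begin{align}
&\max_ja^{(j)}\le\Phi(a)\le\ip{y}{a}+\kappa,\label{soft1}\\
&\Phi(a+z)\le\Phi(a)+\ip{y}{z}+\|z\|_\infty^2/(2\tau).\label{soft2}
\end{align}
The record rule ensures that some entry of $a_i$ is nonnegative, so $\Phi_i\ge0$. Define $A_i=\Phi(a_{i-1}+u_i-u_{i-1})-\Phi_{i-1}$. The partial derivatives of $\Phi$ lie in $[0,1]$, and hence
\begin{equation}\label{step}
0\le\Phi_i\le\Phi_{i-1}+A_i+\ell_{i-1}-\ell_i .
\end{equation}

\begin{Lemma}\label{piece}
For every piece $I$ and every $v\in\cV$,
\begin{equation}\label{pieceeq}
\sum_{i\in I}A_i\le\sum_{i\in I}\ip{p_i}{s_i(v)}+64\kappa .
\end{equation}
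In particular, for every block,
\begin{equation}\label{block}
\Phi_{kB}\le\Phi_{(k-1)B}-\gamma_k+64\kappa+\ell_{(k-1)B}-\ell_{kB}.
\end{equation}
\end{Lemma}
\noindent\textbf{Proof:}
By \eqref{soft2} and \eqref{uupdate},
\[
A_i\le\ip{p_i}{s_i}+\beta\ip{y_i}{r_i}+\|u_i-u_{i-1}\|_\infty^2/(2\tau).
\]
We sum the three terms separately. Since projection is nonexpansive,
\[
2\eta\ip{p_i}{v_i-v}\le\|v_i-v\|^2-\|v_{i+1}-v\|^2+\eta^2\|p_i\|^2 .
\]
The diameter of $\cV$ is at most $2R$, and $s_i-s_i(v)=(v_i-v)/B$. Using (iii),
\[
\sum_{i\in I}\ip{p_i}{s_i-s_i(v)}\le\frac1B\Big(\frac{2R^2}{\eta}+2\eta\iota G^2B\Big)\le4\kappa .
\]
Next, \eqref{rbias} and \eqref{uacc} give $\E_{i-1}\ip{y_i}{r_i}\le19\omega$. Using (i),
\[
\sum_{i\in I}\beta\ip{y_i}{r_i}\le19B\beta\omega+9\iota G\mu\sqrt B=28\kappa .
\]
Finally, by (ii), the quadratic terms sum to at most $64\iota G^2\mu^2B/(2\tau)=32\kappa$. This proves \eqref{pieceeq}. Taking the maximizer in \eqref{gamma} and summing \eqref{step} gives \eqref{block}. \qed

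\begin{Lemma}\label{mean}
Let $\bar p_i=\sum_jy_{j,i}\int_0^1\nabla f_j(x_{i-1}+ts_i)\,dt$. For every piece $I$,
\begin{equation}\label{noise}
\frac RB\Big\|\sum_{i\in I}(p_i-\bar p_i)\Big\|\le4\kappa .
\end{equation}
In convex mode, define
\[
\varphi_i(v)=\max\{f_0(v)-\ell_i,\ f_1(v)+\theta,\dots,f_n(v)+\theta\}.
\]
Then, for every piece $I$ and every $v\in\cX$,
\begin{equation}\label{cvx}
\sum_{i\in I}\ip{p_i}{s_i(v)}\le\frac1B\sum_{i\in I}\varphi_{i-1}(v)+26\omega .
\end{equation}
\end{Lemma}
\noindent\textbf{Proof:}
By \eqref{clipbias}, $\|\E_{i-1}p_i-\bar p_i\|\le G/(4\sqrt B)$. Together with (iii), this proves \eqref{noise}. The same argument with (iv) gives
\[
\frac1B\sum_{i\in I}\ip{p_i-\bar p_i}{x_0-x_{i-1}}\le4\kappa .
\]
Since $\|v-x_0\|\le R$, replacing $p_i$ by $\bar p_i$ on the left of \eqref{cvx} costs at most $8\kappa$, simultaneously for all $v$.

For $w\in[x_{i-1},x_i]$, convexity and \eqref{uacc} give
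\begin{align*}
\ip{\nabla f_j(w)}{v-x_{i-1}}&\le f_j(v)-f_j(w)+G\mu\\
&\le f_j(v)-u_{j,i-1}+16\omega+2G\mu .
\end{align*}
Average over $w$, and over $j$ with the weights $y_i$. This yields
\[
\ip{\bar p_i}{v-x_{i-1}}\le\varphi_{i-1}(v)-\ip{y_i}{a_{i-1}}+16\omega+\kappa .
\]
By \eqref{soft1} and $\Phi_{i-1}\ge0$, we have $-\ip{y_i}{a_{i-1}}\le\kappa$. The total error is at most $16\omega+10\kappa\le26\omega$. \qed

\begin{Lemma}[\textbf{Safety}]\label{safe}
Suppose that $f_j(x_0)\le-266\omega$ for $j\ge1$. Then $\Phi_i\le213\omega$ for all $i$, all iterates and queries lie in $\cS$, and
\begin{equation}\label{levels}
f^\star-16\omega\le\ell_i\le f^\star+\Delta+16\omega .
\end{equation}
\end{Lemma}
\noindent\textbf{Proof:}
By \eqref{uacc}, $u_{j,0}\le-\theta$ for $j\ge1$, and we count time $0$ as a record. At any record $t$, all entries of $a_t$ are nonpositive. Hence $\Phi_t\le\kappa$ by \eqref{soft1}. Moreover, \eqref{uacc} gives $x_t\in\cS$ and $|\ell_t-f_0(x_t)|\le16\omega$. Since the level never increases, \eqref{levels} follows.

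Fix $i$, and let $t\le i$ be the latest record. The level is constant on $\{t,\dots,i\}$, so
\[
\Phi_i\le\kappa+A_{t+1}+\dots+A_i .
\]
Split these indices into at most two pieces and a number of complete blocks that precede the block containing $i$. Each of those complete blocks failed the stopping test. By \eqref{pieceeq}, it contributes at most $-\gamma_k+64\kappa<0$.

In nonconvex mode, each of the two pieces contributes at most $64\kappa$, by \eqref{pieceeq} with $v=0$. In convex mode, take $v=x_t$, for which $\varphi_t(x_t)\le16\omega$. By \eqref{pieceeq} and \eqref{cvx}, each piece contributes at most $(64+16+26)\omega=106\omega$. In both modes, $\Phi_i\le213\omega$.

Finally, let $j\ge1$ and let $w\in\cX$ be within $\mu$ of $x_i$. Then
\[
f_j(w)\le u_{j,i}+17\omega\le\Phi_i-\theta+17\omega\le-20\omega .
\]
This covers $x_i$ and $w_{i+1}$. The initial queries are made at $x_0$. \qed

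\section{Proof of Theorem \ref{thm1} for SCM-1}\label{appC}
Here $\omega\le\eps/1000\le\Delta/1000$, so Lemma \ref{safe} applies and gives safety. Put $H_k=\ell_{kB}-f^\star$, and let $x^\star$ solve \eqref{problem}. By \eqref{levels}, the number $\lambda=(H_k+\theta)/(2\Delta)$ lies in $[0,1]$. The point $v=(1-\lambda)x^\star+\lambda x_0$ satisfies
\[
f_0(v)\le f^\star+\lambda\Delta,\qquad f_j(v)\le-\lambda\Delta\quad(j\ge1).
\]
Thus $\varphi_{i-1}(v)\le\varphi_{kB}(v)\le(\theta-H_k)/2$ for all $i\in I_k$. By \eqref{cvx},
\begin{equation}\label{gaplow}
\gamma_k\ge H_k/2-151\omega .
\end{equation}

If the stopping test is met at block $k$, then \eqref{gaplow} gives $H_k\le558\omega$. Otherwise all $K$ blocks are executed. By \eqref{block}, \eqref{gaplow} and $0\le\Phi_i\le213\omega$,
\[
H_{k-1}-H_k\ge\gamma_k-277\omega\ge H_k/2-428\omega .
\]
Equivalently, $H_k-856\omega\le\frac23(H_{k-1}-856\omega)$. Since $H_0\le\Delta+16\omega$,
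\[
H_K\le(2/3)^K\Delta+856\omega\le\eps/10+856\omega .
\]
In either case, $f_0(\hat x)$ exceeds the final level by at most $16\omega$. Therefore $f_0(\hat x)-f^\star\le\eps/10+872\omega\le\eps$. The number of queries is at most $B(K+4\lceil8\iota\rceil)=\tO(\bar\sigma^2\eps^{-2})$. \qed

\section{Proof of Theorem \ref{thm2} for SCM-1}\label{appD}
The choice of $B$ gives
\[
\frac{\delta\eps}{301}\le\kappa\le\frac{\delta\eps}{300},\qquad \omega\le\frac{\eps\bar\sigma}{300G}\le\frac{\min\{b,\Delta\}}{300}.
\]
Lemma \ref{safe} therefore gives safety. Suppose that all $K$ blocks fail the stopping test. Summing \eqref{block} and using \eqref{levels}, we get
\[
64\kappa K\le\Phi_0+\ell_0-\ell_T\le\Delta+33\omega\le1.11\,\Delta .
\]
But $64\kappa K\ge\frac{384}{301}\Delta>1.2\,\Delta$, a contradiction. Hence the test is met at some block $k$. Let $(x,y)$ be the output.

Every segment traversed in block $k$ lies within $B\mu=\delta$ of $x$. Thus $\frac1B\sum_{i\in I_k}\bar p_i$ belongs to $\sum_jy_j\partial_\delta f_j(x)$. In nonconvex mode, $\gamma_k=\frac{\delta}{B}\|\sum_{i\in I_k}p_i\|$. By \eqref{noise},
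\[
\Big\|\frac1B\sum_{i\in I_k}\bar p_i\Big\|\le\frac{128\kappa+4\kappa}{\delta}\le\eps .
\]

For complementarity, \eqref{soft1} gives $\sum_jy_{j,i}(\Phi_{i-1}-a^{(j)}_{i-1})\le\kappa$, and every term is nonnegative. Drop the term $j=0$ and use $\Phi_{i-1}\ge0$ to obtain
\[
\sum_{j\ge1}y_{j,i}(-u_{j,i-1}-\theta)\le\kappa .
\]
For $i\in I_k$ and $j\ge1$, feasibility of $x$ and \eqref{uacc} give $|f_j(x)|\le-u_{j,i-1}+16\omega+G\delta$. Averaging over the block,
\[
\sum_{j\ge1}y_j|f_j(x)|\le267\omega+G\delta\le\frac{\sigma\eps}{G}+2G\delta .
\]
Since $\delta\eps\le\Delta$, the number of queries is $\tO(\Delta G^2\delta^{-1}\eps^{-3})$. \qed

\section{Proofs of Theorem \ref{thm3} and Corollary \ref{cor2} for SCM-2}\label{appE}
\noindent\textbf{Proof of Theorem \ref{thm3}:}
We work on the event of Lemma \ref{accuracy}, which has probability at least $1-\alpha$. The right side of \eqref{macc} is at most $\eps/10$, and $L\mu=G/B\le\eps/10$.

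Suppose that $x_{i-1}\in\cS$ and that step $i$ is taken. Since $z_i$ is the point of least norm in a convex hull, $\ip{m_{j,i-1}}{z_i}\ge\|z_i\|^2$ for all $j\in\mathcal A_i$. For these $j$ and $t\in[0,1]$,
\begin{align}
f_j(x_{i-1}+ts_i)&\le f_j(x_{i-1})+t\mu\Big(-\frac\eps2+\frac\eps{10}+\frac{L\mu}2\Big)\notag\\
&\le f_j(x_{i-1})-t\mu\eps/4.\label{descent}
\end{align}
For $j\notin\mathcal A_i$, \eqref{uacc} gives $f_j(x_{i-1}+ts_i)\le-\theta+16\omega+G\mu<0$. The whole segment thus lies in $\cS$, and safety follows by induction.

By \eqref{descent} with $j=0$, at most $4\Delta/(\mu\eps)<T$ steps are taken. The method therefore returns at some iteration $i$. At that iteration,
\[
\Big\|\sum_jy_{j,i}\nabla f_j(x_{i-1})\Big\|\le\frac\eps2+\frac{\eps}{10}\le\eps .
\]
Each constraint in $\mathcal A_i$ satisfies $|f_j(x_{i-1})|\le266\omega\le\eps\bar\sigma/G$. This proves \eqref{fj}, and the query count follows from the choice of $B$ and $K$. \qed

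\medskip
\noindent\textbf{Proof of Corollary \ref{cor2}:}
Taking $y=(1,0,\dots,0)$ in \eqref{dom} shows that $f_0(x_0)-f^\star\le CG$. We may therefore assume that $\Delta\le CG$. Put $C'=C+\bar\sigma/G$, where $\bar\sigma=\max\{\sigma,G^2/L\}$.

Let $(x,y)$ be a $(0,\eps',\eps'\bar\sigma/G)$-FJ pair with $C'\eps'\le\Delta/2$. By \eqref{dom},
\[
y_0f_0(x)-J(x',y)\le C'\eps'\quad\text{for all }x'\in\cS .
\]
With $x'=x_0$, this gives $(1-2y_0)\Delta\le\Delta/2$, so $y_0\ge1/4$. Since $J(x',y)\le y_0f_0(x')$ on $\cS$, it also gives $f_0(x)-f^\star\le4C'\eps'$.

For $k=0,1,\dots$, apply Theorem \ref{thm3} from the previous output, with gap bound $\Delta_k=2^{-k}\Delta$ and tolerance $\eps_k=\Delta_k/(8C')\le G$. This is allowed because Theorem \ref{thm3} needs only a feasible start. Each stage is safe and ends with gap at most $\Delta_k/2$. Stage $k$ uses $\tO\big(C'^2(C'LG+G^2)\Delta_k^{-2}\big)$ queries. We run $\lceil\log_2(\Delta/\eps)\rceil$ stages and divide $\alpha$ equally among them. Summing the geometric series gives $\tO\big(C'^2(C'LG+G^2)\eps^{-2}\big)$ queries. \qed

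\end{document}
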